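\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\vn}{\widetilde{v}_n}
\newcommand{\vfi}{\widetilde{v}_{fi}}
\newcommand{\sh}{\widehat{\sigma}_g}
\newcommand{\se}{\widetilde{\sigma}_g}
\newcommand{\ws}{\widetilde{w}_{\sigma}}
\newcommand{\bw}{\widetilde{\mathbf{w}}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\gb}{\overline{\gamma}}

\begin{document}

\title{A Short Proof of a Corrected Dissipativity Certificate for Adaptive Damping of Weak-Grid SSOs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Grid-following converters in weak grids can excite subsynchronous oscillations (SSOs). Ameli, Karunaratne, Chaudhuri and Lagoa designed an adaptive damping controller for this problem. Their main theorem states that feasibility of certain matrix inequalities makes the closed-loop error dynamics dissipative. We give a short, self-contained proof of that theorem, with one matrix coefficient corrected. The proof consists of one matrix product, one cancellation and one square. It gives the same supply rate and gain bound at every feasible design, in the original setting of a constant unknown grid capacitance and a nonzero parameter estimate. An exact counterexample shows that the statement with the printed coefficient is false in general. That version is nevertheless recovered under an additional sign condition.
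\end{abstract}

\section{Introduction}
\IEEEPARstart{S}{ubsynchronous} oscillations (SSOs) have been recorded in several power systems with a large share of inverter-based resources \cite{cheng}. For a grid-following converter (GFLC) in a weak grid, Ameli \emph{et al.} \cite{ameli} proposed an adaptive supplementary controller and supported it with a dissipativity certificate, their Theorem~1. The proof of that certificate is the subject of this paper. All comments on \cite{ameli} concern its arXiv version.

\subsection{Literature Review}
The relevant work falls into two groups.

\textit{(i) Supplementary damping control:} Reference \cite{azimi} gives a passivity-based design for weak grids. Reference \cite{ameli} treats an unknown grid capacitance by adaptation. The later papers \cite{hossain1,hossain2} design decentralized controllers from linearized models. We know of no proof of the certificate other than the one in \cite{ameli}.

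\textit{(ii) Lyapunov and passivity methods:} Cancelling a parameter error by the choice of adaptation law is classical, see Parks \cite{parks}. Its interpretation through passivity is developed in \cite{landau}, and \cite{history} surveys the history. Dissipativity is due to Willems \cite{willems}. Passing from strict passivity to a gain bound by completing a square \cite[Lemma~6.5]{khalil}, and testing an affine matrix inequality at the extreme parameter values \cite{boyd}, are both standard. We use these ideas and the energy function of \cite{ameli}, and claim none of them as new.

\subsection{Gaps in Literature}
\textit{1. Length of the argument:} The proof in \cite{ameli} works coordinate by coordinate. It substitutes the dynamics into ten products, completes three squares, writes out two expressions of more than thirty terms each, and regroups them into a $4\times4$ quadratic form. It then adds and subtracts a multiple of the energy function, a step that the conclusion does not need.

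\textit{2. A lost term:} The product $p_{\eta i}(\psi-\beta)\eta\vfi$ is present when the dynamics are substituted in the Appendix of \cite{ameli}, and is absent from the next display. As a result, \cite[Eq.~(32)]{ameli} contains $p_{\eta i}\psi$ where the calculation gives $p_{\eta i}\beta$.

\subsection{Contributions of This Work}
The results below concern the error model of \cite{ameli}, with a constant capacitance and a nonzero estimate.

\noindent (a) We prove the certificate, with the lost term restored, without expanding the derivative of the energy (Theorem~\ref{thm}). The disturbance and the estimation error enter through one input vector, and the design constraint is a Lyapunov inequality for the remaining linear part. Once this is seen, a single square finishes the proof. No outside result is invoked.

\noindent (b) We show that the statement with the printed coefficient is false, whatever energy function is used (Section~\ref{sec:case}). It does hold if $p_{\eta i}(\psi-\beta)\le0$ (Corollary~\ref{cor}).

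\section{Notations and Preambles}
Vectors are set in bold, $\|\cdot\|$ is the Euclidean norm, and $I$ is the $3\times3$ identity. For a symmetric matrix, $\succ0$ and $\succeq0$ mean positive definite and positive semidefinite. A signal is in $\mathcal{L}_{2e}$ if it is square integrable on every bounded time interval. Solutions are locally absolutely continuous, and relations between derivatives hold almost everywhere.

\begin{definition}[$\gamma$-dissipativity \cite{willems,ameli}]
A system with state $\mathbf{x}$, input $\mathbf{w}$ and output $\mathbf{z}$ is $\gamma$-dissipative if some function $V\ge0$ of the state satisfies
\begin{equation}\label{eq:diss}
V(\mathbf{x}(t_f))\le V(\mathbf{x}(t_0))+\int_{t_0}^{t_f}\!\big(\gamma^2\|\mathbf{w}\|^2-\|\mathbf{z}\|^2\big)\,dt
\end{equation}
for every solution on an interval $[t_0,t_f]$ with input in $\mathcal{L}_{2e}$. The integrand is called the supply rate.
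\end{definition}

\section{Modeling of the Closed-Loop Error Dynamics}
We take the model from \cite[Eqs.~(7), (10), (21)]{ameli}. Let $\vn$ be the error in the voltage magnitude at the point of interconnection, $\eta$ the normalized output of the PI voltage controller, and $\vfi$ the integral of the filtered voltage error. The filter constant $\beta$, the proportional gain $k_{p,v}$ and the ratio $\psi$ of integral to proportional gain are known and positive. The reciprocal grid capacitance is an unknown constant $\sigma_g\in[\underline{\sigma}_g,\overline{\sigma}_g]\subset(0,\infty)$. Its estimate is $\sh$, and we write
\[
\se=\sigma_g-\sh,\qquad a=k_{p,v}\sigma_g,\qquad \delta=\psi-\beta .
\]
The plant is $\dot{\widetilde{v}}_n=\sigma_g\widetilde{u}-\ws$, with disturbance $\ws\in\mathcal{L}_{2e}$. The control and adaptation laws \cite[Eqs.~(22), (35)]{ameli} are
\begin{align}
\widetilde{u}&=-\phi-k_{p,v}\eta,\qquad\text{where }\phi=k\vn/\sh,\label{eq:control}\\
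\dot{\widehat{\sigma}}_g&=-\phi\,(p_v\vn+p_{v\eta}\eta+p_{vi}\vfi).\label{eq:adapt}
\end{align}
Both laws divide by $\sh$, so the state space is the set where $\sh\ne0$. In closed loop the errors obey
\begin{equation}\label{eq:loop}
\begin{aligned}
\dot{\widetilde{v}}_n&=-k\vn-a\eta-\phi\se-\ws,\\
\dot{\eta}&=\beta\vn+\delta(\eta-\psi\vfi),\\
\dot{\widetilde{v}}_{fi}&=\eta-\psi\vfi .
\end{aligned}
\end{equation}

\section{Dissipativity of the Supplementary Damping Control}
\subsection{Problem Formulation}
The output and the input in the certificate are those of the final inequality in the Appendix of \cite{ameli}:
\begin{equation}\label{eq:io}
\be=\begin{bmatrix}\vn&\eta&\vfi\end{bmatrix}^\top,\quad
\bw=\begin{bmatrix}p_v&p_{v\eta}&p_{vi}\end{bmatrix}^\top\ws .
\end{equation}
The design variables are the scalars $k,\underline{x},x_v,x_\eta,x_i$ and the entries of $P$, where
\[
P=\begin{bmatrix}p_v&p_{v\eta}&p_{vi}\\p_{v\eta}&p_\eta&p_{\eta i}\\p_{vi}&p_{\eta i}&p_i\end{bmatrix},\quad
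Q=\begin{bmatrix}Q_v&Q_{v\eta}&Q_{vi}\\Q_{v\eta}&Q_\eta&Q_{\eta i}\\Q_{vi}&Q_{\eta i}&Q_i\end{bmatrix},
\]
and
\begin{equation}\label{eq:Q}
\begin{aligned}
Q_v&=kp_v-\beta p_{v\eta}-1-x_v/4,\\
Q_\eta&=ap_{v\eta}-\delta p_\eta-p_{\eta i}-1-x_\eta/4,\\
Q_i&=\psi\delta p_{\eta i}+\psi p_i-1-x_i/4,\\
2Q_{v\eta}&=ap_v+(k-\delta)p_{v\eta}-p_{vi}-\beta p_\eta,\\
2Q_{vi}&=\psi\delta p_{v\eta}+(\psi+k)p_{vi}-\beta p_{\eta i},\\
2Q_{\eta i}&=\psi\delta p_\eta+ap_{vi}-p_i+\beta p_{\eta i}.
\end{aligned}
\end{equation}
These are \cite[Eqs.~(28)--(33)]{ameli}, except that the last term of the last line is printed there as $\psi p_{\eta i}$. We denote the printed matrix by $Q^\circ$.

Let $\underline{Q}$ and $\overline{Q}$ be the values of $Q$ at $\underline{\sigma}_g$ and $\overline{\sigma}_g$. Given $\alpha>0$ and a weight $\mu$, the design problem \cite[Eq.~(34)]{ameli} minimizes $-\underline{x}+\mu k$ under the constraints
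\begin{equation}\label{eq:con}
\begin{gathered}
k>0,\quad P\succ0,\quad \underline{Q}-\alpha P\succ0,\quad \overline{Q}-\alpha P\succ0,\\
x_v,\ x_\eta,\ x_i\ \ge\ \underline{x}\ \ge\ 1 .
\end{gathered}
\end{equation}
The gain bound to be certified is $\gb=\underline{x}^{-1/2}$.

\subsection{Dissipativity Certificate}
\begin{theorem}[Theorem~1 of \cite{ameli}, with $Q_{\eta i}$ corrected]\label{thm}
Take any point satisfying \eqref{eq:con}, with $Q$ as in \eqref{eq:Q}, and any constant $\sigma_g\in[\underline{\sigma}_g,\overline{\sigma}_g]$. Then the closed loop \eqref{eq:control}--\eqref{eq:loop}, on its state space $\sh\ne0$, is $\gb$-dissipative from $\bw$ to $\be$. Specifically, $V=\frac12(\be^\top P\be+\se^2)$ satisfies
\begin{equation}\label{eq:main}
\dot V\le\gb^2\|\bw\|^2-\|\be\|^2
\end{equation}
along every solution.
\end{theorem}

\begin{corollary}\label{cor}
The closed loop is also $\gb$-dissipative if \eqref{eq:con} holds with $Q^\circ$ in place of $Q$, provided that $p_{\eta i}(\psi-\beta)\le0$.
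\end{corollary}

\begin{proof}
Both statements are proved in the Appendix.
\end{proof}

\begin{remark}\label{rem:feasible}
The theorem is about feasible points, as is the argument in \cite{ameli}. Restricting it to minimizers would make it vacuous. Indeed, multiplying $P,\underline{x},x_v,x_\eta,x_i$ by $s>1$ turns $Q-\alpha P$ into $s(Q-\alpha P)+(s-1)I$. This preserves \eqref{eq:con} and lowers the objective, so there is no minimizer. The same applies to $Q^\circ$.
\end{remark}

\begin{remark}
As in \cite{ameli}, the bound $\gb$ refers to the weighted disturbance $\bw$ in \eqref{eq:io}. Inequality \eqref{eq:main} holds for as long as a solution exists. Neither the proof in \cite{ameli} nor ours shows that $\sh$ stays away from zero under every disturbance.
\end{remark}

\section{Case Study: Failure of the Printed Conditions}\label{sec:case}
The following exact example shows that Theorem~\ref{thm} is false with $Q^\circ$ in place of $Q$. It plays no part in the proof of the theorem.

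\subsection{Test System and Design Parameters}
Let $\beta=2$, $\psi=k_{p,v}=1$, $[\underline{\sigma}_g,\overline{\sigma}_g]=[1.9,\,2.1]$ and $\alpha=1/15$. Choose $k=7$ and $\underline{x}=x_v=x_\eta=x_i=4$, so that $\gb=1/2$. With $P$ as below, the printed formulas at $\sigma_g=2$ give
\[
P=\begin{bmatrix}1&0&0\\0&7&-6\\0&-6&7\end{bmatrix},\quad
Q^\circ=\begin{bmatrix}5&-6&6\\-6&11&-10\\6&-10&11\end{bmatrix}.
\]
The eigenvalues of $P$ are $1,1,13$. Also $Q^\circ\succeq I$, because
\[
\mathbf{y}^\top Q^\circ\mathbf{y}=\|\mathbf{y}\|^2+(2y_1-3y_2+3y_3)^2+(y_2-y_3)^2 .
\]
Moving $\sigma_g$ to either endpoint changes only the $(1,2)$ and $(2,1)$ entries, by $\pm1/20$. Hence, at both endpoints,
\[
Q^\circ-\alpha P\succeq\big(1-\tfrac1{20}-\tfrac{13}{15}\big)I=\tfrac1{12}I,
\]
and all the printed constraints hold.

\subsection{Response to a Constant Disturbance}
Let $\sigma_g=2$ and $\ws\equiv-2$. Then $\be=[0\ \,1\ \,1]^\top$, with any $\sh\ne0$, is an equilibrium of \eqref{eq:adapt} and \eqref{eq:loop}. The supply rate there is
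\[
\gb^2\|\bw\|^2-\|\be\|^2=\tfrac14\cdot4-2=-1 .
\]
For any function $V$, inequality \eqref{eq:diss} would read $0\le-(t_f-t_0)$. The closed loop is therefore not $\gb$-dissipative. Here $\|\bw\|=|\ws|$, so taking $\ws$ as the input does not help. The corrected constraints exclude this design, since \eqref{eq:Q} gives $Q_{\eta i}=-13$ and $Q_\eta=Q_i=11$.

\section{Conclusions and Future Work}
With one coefficient corrected, the dissipativity certificate of \cite{ameli} follows from a Lyapunov inequality and a single square. We have not checked the numerical designs of \cite{ameli} against the corrected constraints, and the counterexample says nothing about the simulations reported there. That check, and a version of the certificate for a time-varying capacitance, remain to be done.

\section*{Appendix}
\noindent\textbf{Proof of Theorem~\ref{thm}:}
Put
\[
M=\begin{bmatrix}k&a&0\\-\beta&-\delta&\psi\delta\\0&-1&\psi\end{bmatrix},\qquad
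\bb=\begin{bmatrix}1\\0\\0\end{bmatrix}.
\]
The product $PM$ equals
{\small\setlength{\arraycolsep}{3pt}
\[
\begin{bmatrix}
kp_v-\beta p_{v\eta}&ap_v-\delta p_{v\eta}-p_{vi}&\psi(\delta p_{v\eta}+p_{vi})\\
kp_{v\eta}-\beta p_\eta&ap_{v\eta}-\delta p_\eta-p_{\eta i}&\psi(\delta p_\eta+p_{\eta i})\\
kp_{vi}-\beta p_{\eta i}&ap_{vi}-\delta p_{\eta i}-p_i&\psi(\delta p_{\eta i}+p_i)
\end{bmatrix}.
\]}%
Since $\psi-\delta=\beta$, the six formulas \eqref{eq:Q} say that
\[
Q=\tfrac12(PM+M^\top P)-I-\tfrac14\operatorname{diag}(x_v,x_\eta,x_i).
\]
This matrix is affine in $\sigma_g$. By \eqref{eq:con} it is positive definite at both endpoints, hence throughout the interval. As $x_v,x_\eta,x_i\ge\gb^{-2}$, it follows that
\begin{equation}\label{eq:lyap}
\be^\top PM\be\ \ge\ \|\be\|^2+\frac{\|\be\|^2}{4\gb^2}.
\end{equation}
Equations \eqref{eq:adapt}--\eqref{eq:io} read
\[
\dot{\be}=-M\be-\bb(\phi\se+\ws),\qquad
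\dot{\widetilde{\sigma}}_g=\phi\,\be^\top P\bb,
\]
and $\bw=P\bb\,\ws$. In $\dot V=\be^\top P\dot{\be}+\se\dot{\widetilde{\sigma}}_g$ the two terms containing $\phi$ cancel. Therefore, by \eqref{eq:lyap},
\begin{align*}
\dot V&=-\be^\top PM\be-\be^\top\bw\\
&\le\gb^2\|\bw\|^2-\|\be\|^2-\Big\|\gb\,\bw+\frac{\be}{2\gb}\Big\|^2 .
\end{align*}
This gives \eqref{eq:main}. Since $V\ge0$, integration gives $\gb$-dissipativity. \hfill$\blacksquare$

\medskip
\noindent\textbf{Proof of Corollary~\ref{cor}:}
Let $c=\delta p_{\eta i}\le0$. The matrix $Q^\circ$ is also affine in $\sigma_g$, so $0\le\be^\top Q^\circ\be=\be^\top Q\be+c\,\eta\vfi$. The argument above then gives \eqref{eq:main} with $c\,\eta\vfi$ added on the right. By the last equation of \eqref{eq:loop}, the function $W=V-\frac c2\vfi^2\ge0$ satisfies
\[
\dot W\le\gb^2\|\bw\|^2-\|\be\|^2+c\psi\vfi^2 .
\]
The last term is nonpositive, so $W$ serves as the energy function in \eqref{eq:diss}. \hfill$\blacksquare$

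\end{document}
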